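\documentclass[submission,copyright,creativecommons]{eptcs}
\providecommand{\event}{}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bm}{\mathsf{BM}}
\newcommand{\SE}{S_{\mathsf{E}}}
\newcommand{\SA}{S_{\mathsf{A}}}
\newcommand{\SN}{S_{\mathsf{N}}}
\newcommand{\VL}{\mathbf{V}=\mathbf{L}}
\newcommand{\eps}{\varepsilon}

\title{Banach-Mazur Games and Almost-sure Winning\\ beyond $\omega$-Regular Objectives}
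\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Banach-Mazur Games beyond $\omega$-Regular Objectives}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
Oualhadj, Tible and Varacca proved a transfer theorem for finite two-player stochastic games with $\omega$-regular objectives: Eve wins almost-surely if and only if she wins when randomness is replaced by a Banach-Mazur game. We prove this theorem, on finite arenas, for every Borel objective that is \emph{asymptotically regular}. Such an objective is unaffected when the successive factors of a play are replaced by words that larger and larger finite monoids cannot tell apart from them. The class contains the $\omega$BS-regular languages, the languages definable in WMSO+U, and the $\sigma$-algebra generated by the prefix-independent $\omega$-regular languages. For the full logic MSO+U, the theorem holds in ZFC when one of the two players has no choice to make. With two players it holds under projective determinacy, and it fails for an analytic objective if $\VL$. It also fails for MSO extended with any non-regular property of finite words.
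\end{abstract}

\section{Introduction}

The synthesis of a reactive system is commonly phrased as a game on a finite graph. The controller, Eve, wants the infinite path that is produced to lie in a given set, the \emph{objective}. The environment, Adam, wants the opposite. In a stochastic game some moves are left to \emph{Nature}, which draws them at random, and the basic question is whether Eve can meet the objective with probability~1.

Probability~1 is one way of saying that the bad plays are exceptional. Topology offers another: the bad plays should form a meager set, or equivalently Banach should win the Banach-Mazur game~\cite{Ox}. The two notions are incomparable in general. They agree for $\omega$-regular objectives on finite Markov chains, as shown by Staiger~\cite{Sta97} and by V\"olzer and Varacca~\cite{VV12}. Asarin, Chane-Yack-Fa and Varacca~\cite{ACV10} lifted the agreement to Markov decision processes. Oualhadj, Tible and Varacca~\cite{OTV18} lifted it to two-player games, and called their result the \emph{transfer theorem}. Their proof combines the positional determinacy of stochastic parity games~\cite{CJH03,Zie04} with that of the topological games. They leave open whether the former can instead be derived from the latter.

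Less is known beyond $\omega$-regularity. On Markov chains, Brihaye, Haddad and Menet~\cite{BHM15} observed that the agreement extends to countable intersections of $\omega$-regular sets, and hence to the $\omega$S-regular languages. We shall see that countable intersections break it as soon as Eve has choices. Carayol and Serre~\cite{CS20} study the topological semantics for its own sake, and reduce it to games without Nature when Adam is absent and the objective is Borel. A related line of work replaces Nature by a fair opponent~\cite{PZ93,BMMSS23}, again for $\omega$-regular specifications. We know of no earlier transfer theorem for two-player games that covers a class larger than the $\omega$-regular one.

Our contributions are the following; all arenas are finite. We define \emph{asymptotically regular} objectives, and show that they include everything definable in MSO+U, the extension of monadic second-order logic with the unbounding quantifier (Section~\ref{sec:ar}). We prove the transfer theorem for all Borel objectives in this class (Theorem~\ref{thm:transfer}). These have unbounded Borel rank, whereas $\omega$-regular sets lie in $\mathbf{\Delta}^0_3$. When one player has no choice, the Borel assumption can be dropped (Theorem~\ref{thm:one}). The proof is a finite-injury construction that makes no use of positional strategies, so it also answers the question of~\cite{OTV18} (Corollary~\ref{cor:pos}). Finally, we show that neither hypothesis can simply be removed. Adding any non-regular property of finite words to MSO breaks the theorem (Proposition~\ref{prop:nonreg}). For two-player games with MSO+U objectives, the theorem is true under projective determinacy and false if $\VL$ (Theorem~\ref{thm:indep}).

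\section{Preliminaries}

\subsection{Stochastic games}

\paragraph{Arenas and plays}
An \emph{arena} $\G$ is a finite directed graph without dead ends. Its set of states $S$ contains an initial state $s_0$, and is partitioned into the sets $\SE$, $\SA$ and $\SN$ of Eve, Adam and Nature. Each $s\in\SN$ carries a distribution $\calP(s)$ whose support is the set of successors of $s$. We let $p>0$ be the least positive probability that occurs, with $p=1$ if $\SN=\emptyset$. A player \emph{has no choice} if each of that player's states has a single successor.

A \emph{path} is a nonempty finite walk from $s_0$, and a \emph{play} is an infinite one. We view both as words over $S$. An \emph{objective} is a set $\Phi\subseteq S^\omega$.

\paragraph{Strategies and measures}
A strategy $\sigma$ of Eve maps each path ending in $\SE$ to a successor of its last state. Strategies $\tau$ of Adam are defined in the same way. The \emph{residual tree} $\G(\sigma,\tau)$ consists of the paths consistent with $\sigma$ and $\tau$. Its plays carry the Cantor topology and the usual probability measure $\bbP^{\sigma,\tau}$, which we take to be complete. The \emph{cone} of a node is the set of plays of the tree that extend it. Eve \emph{wins almost-surely} if for some $\sigma$ and all $\tau$ the complement of $\Phi$ is $\bbP^{\sigma,\tau}$-null.

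\subsection{Banach-Mazur games}

In the Banach-Mazur game on a tree, Mazur and Banach take turns in extending a node by a nonempty finite word, with Mazur moving first. Banach wins if the limit is in $\Phi$. He has a winning strategy exactly when $\Phi$ is co-meager, and Mazur has one exactly when $\Phi$ is meager in some cone~\cite{Ox}. For Borel $\Phi$, one of the two cases holds.

\begin{definition}[\cite{OTV18}]
Eve \emph{wins the $\bm$ game} if she has a strategy $\sigma$ such that, for every $\tau$, Banach wins the Banach-Mazur game on $\G(\sigma,\tau)$.
\end{definition}

A set of plays of $\G(\sigma,\tau)$ is \emph{negligible} if it is both null and meager. Negligible sets are closed under subsets and countable unions.

\subsection{The unbounding quantifier}

The logic MSO+U extends monadic second-order logic on infinite words with the quantifier $\mathsf{U}X.\varphi(X)$, which states that $\varphi$ holds for finite sets of arbitrarily large size. The languages it defines are projective, and they reach arbitrarily high levels of the projective hierarchy~\cite{HS12}. Two well-studied subclasses contain only Borel sets. One is given by WMSO+U, where quantifiers range over finite sets~\cite{Boj11}. The other is the class of $\omega$BS-regular languages, which includes the $\omega$B- and $\omega$S-regular ones~\cite{BC06,HS12}.

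We shall use the following result of Boja\'nczyk, Daviaud, Guillon, Penelle and Sreejith. Let $\mathsf{U}_1(X)$ state that the distances between consecutive elements of $X$ are unbounded.

\begin{theorem}[{\cite[Theorem 1.3]{BDGPS20}}]\label{thm:U1}
MSO+U and MSO with the predicate $\mathsf{U}_1$ define the same languages of infinite words.
\end{theorem}

\section{Asymptotically regular objectives}\label{sec:ar}

This section introduces the objectives for which we prove the transfer theorem, and an auxiliary game in which Nature is fair.

\subsection{The objectives}

Let $C$ be a finite alphabet. For $u,v\in C^*$, write $u\equiv_k v$ if $u$ and $v$ have the same image under every morphism into a monoid with at most $k$ elements. This is a congruence of finite index, which becomes finer as $k$ grows. Its classes are regular, and every regular language is a union of $\equiv_k$-classes for large $k$. If $k\ge2$, the empty word $\eps$ is alone in its class. If $k>|C|$, equivalent nonempty words have the same last letter.

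\begin{definition}
For $w,w'\in C^\omega$ and $r\geq 2$, write $w\sim_r w'$ if there are factorisations $w=u_0u_1\cdots$ and $w'=v_0v_1\cdots$ into nonempty finite words such that
\[
u_i\equiv_{r+i}v_i\quad\text{for all } i\ge0 .
\]
A set $\Phi\subseteq C^\omega$ is \emph{asymptotically regular of rank $r$} if $w\in\Phi$ and $w\sim_r w'$ imply $w'\in\Phi$. It is \emph{asymptotically regular} if this holds for some $r$.
\end{definition}

A set of rank $r$ also has every larger rank. The rate $r+i$ is immaterial: if $u_i\equiv_{k_i}v_i$ with $k_i\ge r$ and $k_i\to\infty$, then grouping consecutive factors gives $w\sim_r w'$. In other words, the profinite distance between $u_i$ and $v_i$ must be small and tend to zero. The profinite view of boundedness properties is due to Toru\'nczyk~\cite{Tor12}.

\begin{proposition}\label{prop:closure}
\leavevmode
\begin{enumerate}
\item Every $\omega$-regular language is asymptotically regular.
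\item The sets of a given rank are closed under complement and arbitrary unions. Every prefix-independent asymptotically regular set has rank $2$.
\item Asymptotically regular sets are closed under preimages by morphisms, and under images by letter-to-letter morphisms.
\item Every language definable in MSO+U is asymptotically regular.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take a B\"uchi automaton for the language. Consider the finite monoid that records, for each pair of states, whether a word leads from the first to the second, and whether it can do so through an accepting state. Replacing factors by factors with the same image preserves acceptance.

(2) The first claim holds because $\sim_r$ is symmetric. For the second, let $\Phi$ be prefix-independent of rank $r$ and let $w\sim_2w'$. Deleting the first $r$ factors on both sides leaves words related by $\sim_r$.

(3) For a morphism $\pi$, the relation $u\equiv_kv$ implies $\pi(u)\equiv_k\pi(v)$. In particular, if $k\ge 2$, the two images are empty together. This gives the claim on preimages, where a word with finite image is not in the preimage.

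Now let $\pi$ be letter-to-letter and let $\Phi$ have rank $r$. The image of a regular language is regular. So there is a strictly increasing function $f$ such that the image of each $\equiv_k$-class is a union of $\equiv_{f(k)}$-classes. Let $\bar u_0\bar u_1\cdots\in\Phi$, and suppose that $\pi(\bar u_i)\equiv_{f(r)+i}v_i$ for all $i$. Let $k_i$ be the largest $k$ with $f(k)\le f(r)+i$. Then $k_i\ge r$ and $k_i\to\infty$, and each $v_i$ has a preimage $\bar v_i\equiv_{k_i}\bar u_i$. Hence $\bar v_0\bar v_1\cdots\in\Phi$. This shows that $\pi(\Phi)$ has rank $f(r)$.

(4) By Theorem~\ref{thm:U1} it suffices to treat MSO with $\mathsf{U}_1$. Encode free variables in the alphabet as usual. The atom $\mathsf{U}_1(X)$ says that, for every $n$, the characteristic word of $X$ has infinitely many occurrences of factors in $10^n0^*1$. This is an intersection of prefix-independent $\omega$-regular languages, so (1) and (2) apply. The other atoms are $\omega$-regular. Boolean connectives are handled by (2), and quantifiers by (3).
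\end{proof}

In particular, every set in the $\sigma$-algebra generated by the prefix-independent $\omega$-regular languages is Borel and asymptotically regular.

\begin{example}
For $w\in\{0,1\}^\omega$, let $\mathsf{Inf}(w)$ be the set of all $n\ge1$ such that $10^n1$ occurs infinitely often in $w$. For any family $F$ of sets of positive integers, the objective $\{w\mid \mathsf{Inf}(w)\in F\}$ is asymptotically regular. It is a Muller condition with infinitely many colours, written in unary. It is Borel if $F$ is, and $F$ reduces to it continuously. So these objectives have unbounded Borel rank.
\end{example}

\begin{remark}
In~\cite{OTV18} a player chooses an action $a$ in a state $s$, and Nature then draws the next state. We recover that model by inserting a state $(s,a)$ of Nature. The objective becomes its preimage under the morphism that erases the new states. This preserves being Borel or projective and, by Proposition~\ref{prop:closure}, being asymptotically regular.
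\end{remark}

\subsection{The fair game}

The next notion is a form of the $\alpha$-fairness studied by Pnueli and Zuck~\cite{PZ93}.

\begin{definition}
A play $w$ is \emph{fair} if the following holds for every regular $R\subseteq S^*$, every $s\in\SN$ and every successor $t$ of $s$. If infinitely many prefixes of $w$ lie in $R$ and end in $s$, then infinitely many of these are followed by $t$.

In the \emph{fair game}, Adam moves both at $\SA$ and at $\SN$. Eve wins a play if it is in $\Phi$ or is not fair.
\end{definition}

The fair game is an ordinary two-player game of perfect information, and the fair plays form a Borel set.

All our estimates of measure and category come from one lemma. A \emph{test} is a set of paths ending in $\SN$, called \emph{trials}, together with a successor of the last state of each trial, called its \emph{target}. Along a play, a trial \emph{succeeds} if it is followed by its target, and \emph{fails} otherwise.

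\begin{lemma}\label{lem:test}
Fix $\sigma$, $\tau$, a test, and $n\ge1$.
\begin{enumerate}
\item With probability at least $p^n$, none of the first $n$ trials fails.
\item The plays of $\G(\sigma,\tau)$ that have infinitely many trials, but only finitely many runs of $n$ consecutive successful trials, form a negligible Borel set.
\end{enumerate}
In particular, the plays that are not fair are negligible.
\end{lemma}

\begin{proof}
Count the $j$-th trial as a success if it never takes place. Whatever the outcomes of the earlier trials, it then succeeds with conditional probability at least $p$. This gives (1). Now cut the sequence of trials into groups of $n$. Each group is entirely successful with conditional probability at least $p^n$, so almost surely infinitely many groups are. Hence the set in (2), which is clearly Borel, is null.

Let $B_m$ be the set of plays with infinitely many trials and no run of $n$ successes after the $m$-th trial. We show that $B_m$ is nowhere dense. Suppose it is dense in the cone of $g$. Then every node extending $g$ lies on a play with infinitely many trials. Extend $g$ beyond $m$ trials. Then, $n$ times in a row, pass to a shortest extension that is a trial (possibly the current node) and append its target. No trial is skipped in this way, so the cone of the resulting node misses $B_m$, a contradiction. The set in (2) is the union of the $B_m$, and is therefore meager.

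For the last claim, apply (2) with $n=1$ to each of the countably many triples $(R,s,t)$.
\end{proof}

\section{Main Theorem}

Throughout this section $r>|S|$, and $N$ is the index of $\equiv_r$ on $S^*$.

\subsection{A transfer theorem}

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Let $\G$ be a finite arena and let $\Phi$ be an asymptotically regular objective of rank $r$. Assume that $\Phi$ is Borel or, more generally, that the fair game is determined. Then the following are equivalent:
\begin{enumerate}
\item Eve wins almost-surely;
\item Eve wins the $\bm$ game;
\item Eve wins the fair game.
\end{enumerate}
Every winning strategy of Eve in the fair game is a witness for both (1) and (2). If the conditions fail, Adam has a strategy $\tau$ such that, for every $\sigma$, Mazur wins on $\G(\sigma,\tau)$ and $\Phi$ has outer probability at most $1-p^N$.
\end{theorem}

Parity objectives are Borel and asymptotically regular, so this contains the transfer theorem of~\cite{OTV18}.

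The difficulty lies on Adam's side. In the fair game he decides every move of Nature, and he may use this power at every step. We show that he can do without it, at the price of producing an equivalent play in place of the intended one.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\rho$ be a strategy that moves for both Adam and Nature, and let $T$ be the tree of paths consistent with $\rho$. Assume that every play of $T$ is fair. Let $\Omega$ be the set of plays that are $\sim_r$-related to some play of $T$. Then Adam has a strategy $\tau$ in $\G$ such that, for every $\sigma$:
\begin{enumerate}
\item[(a)] $\Omega$ contains a Borel set of $\bbP^{\sigma,\tau}$-probability at least $p^N$;
\item[(b)] some node of $\G(\sigma,\tau)$ is $\equiv_r$-equivalent to a node of $T$, and in its cone the plays outside $\Omega$ are negligible.
\end{enumerate}
\end{theorem}

This statement mentions no objective, so it also holds with Eve and Adam exchanged.

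\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
If $\Phi$ is Borel, the fair game is determined by Martin's theorem~\cite{Mar75}.

Suppose that Eve wins the fair game with $\sigma$. For any $\tau$, the plays of $\G(\sigma,\tau)$ outside $\Phi$ are not fair, so they are negligible by Lemma~\ref{lem:test}. Thus $\sigma$ witnesses (1) and (2).

Otherwise Adam wins the fair game with some $\rho$. Every play consistent with $\rho$ is fair and lies outside $\Phi$. Let $\Omega$ and $\tau$ be as in Theorem~\ref{thm:sim}. Since $\Phi$ has rank $r$, it is disjoint from $\Omega$. Fix any $\sigma$. By (a), $\Phi$ has outer probability at most $1-p^N$. By (b), $\Phi$ is meager in a cone, so Mazur wins. Hence (1) and (2) both fail.
\end{proof}

\subsection{Adam's strategy}

We now prove Theorem~\ref{thm:sim}. Adam maintains a virtual path in $T$ next to the real path, and matches the two factor by factor, with increasing precision. When Nature departs from $\rho$, he gives up the most precise matches and uses fairness to restore a coarser one. We then show that, outside a negligible set, each match is disturbed only finitely often. This pattern is borrowed from the finite-injury priority method of computability theory~\cite{Soa87}.

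Write $\approx_k$ for $\equiv_{r+k}$. Let $[u]_k$ be the $\approx_k$-class of $u$, and let $N_k$ be the number of classes, so that $N_0=N$.

\begin{definition}
A \emph{configuration} is a list $(u_0,v_0),\dots,(u_\ell,v_\ell)$ of pairs of nonempty words such that $u_k\approx_kv_k$ for all $k\le \ell$, the word $g=u_0\cdots u_\ell$ is a path, and the word $h=v_0\cdots v_\ell$ is in $T$. We call $g$ the \emph{real} path and $h$ the \emph{virtual} path.
\end{definition}

Put $g_{\ge k}=u_k\cdots u_\ell$ and $h_{\ge k}=v_k\cdots v_\ell$; both are empty if $k>\ell$. Since $\approx_k$ is a congruence and is refined by $\approx_j$ for $j\ge k$, we have $g_{\ge k}\approx_kh_{\ge k}$. Since $r>|S|$, the paths $g$ and $h$ end in the same state.

For $k\in\bbN$ and a word $z$ with $hz\in T$, let
\[
X_k(z)=\{[h_{\ge k}\,z\,z']_k \mid z'\neq\eps,\ hzz'\in T\}.
\]
This finite set can only shrink when $z$ is extended. A \emph{$k$-loop} is a possibly empty word $z$ with $hz\in T$ and $h_{\ge k}z\approx_kh_{\ge k}$.

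\begin{definition}
Level $k$ of a configuration is \emph{recurrent} if there is a nonempty $k$-loop, that is, if $[h_{\ge k}]_k\in X_k(\eps)$. Otherwise it is \emph{transient}. Level $k$ is \emph{stable} if $X_k(z)=X_k(\eps)$ for every $k$-loop $z$.
\end{definition}

Every level $k>\ell$ is transient and stable, because $\eps$ is alone in its class.

\begin{lemma}[Jump]\label{lem:jump}
Let $k$ be the least level that is not stable, and let $z$ be a $k$-loop that minimises $|X_k(z)|$. Replace the pairs of index $k,\dots,\ell$ by the single pair $(g_{\ge k},h_{\ge k}z)$. The result is a configuration in which every level is stable, and the set $X_k(\eps)$ has strictly decreased.
\end{lemma}

\begin{proof}
We have $g_{\ge k}\approx_kh_{\ge k}\approx_kh_{\ge k}z$, so the result is a configuration. Its last index is $k$, so the levels above $k$ are stable.

Let $j\le k$. The word $z$ is a $j$-loop of the old configuration. Hence, if $z'$ is a $j$-loop of the new configuration, then $zz'$ is a $j$-loop of the old one. We must check, in the old notation, that $X_j(zz')=X_j(z)$. For $j<k$, both sets equal $X_j(\eps)$ by stability. For $j=k$, equality follows from $X_k(zz')\subseteq X_k(z)$ and the choice of $z$. Finally, $X_k(z)\subsetneq X_k(\eps)$ because level $k$ was not stable.
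\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
Suppose that $h$ ends in $s\in\SN$ and that level $k$ is stable and recurrent. For every successor $t$ of $s$, there is a nonempty word $z$ with $hz\in T$ and $h_{\ge k}z\approx_kh_{\ge k}t$.
\end{lemma}

\begin{proof}
If $y$ is a $k$-loop, then $[h_{\ge k}]_k\in X_k(\eps)=X_k(y)$, so $y$ has a proper extension that is a $k$-loop. Starting from $y=\eps$, we obtain a play $w$ of $T$ that extends $h$ and has infinitely many prefixes in the regular language
\[
R=v_0\cdots v_{k-1}\,[h_{\ge k}]_k .
\]
All words of $R$ end in $s$. As $w$ is fair, infinitely many of its prefixes in $R$ are followed by $t$. Choose one that extends $h$. It has the form $hy$ for a $k$-loop $y$, and $z=yt$ is as required.
\end{proof}

Adam starts from the configuration $(s_0,s_0)$ and runs Algorithm~\ref{alg:round} once for each move of the play. All choices are made according to a fixed enumeration of words. The configuration is therefore a function of the real path, and the algorithm defines a strategy $\tau$.

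\begin{algorithm}[ht]
\caption{\label{alg:round}One round of Adam's strategy}
\begin{algorithmic}[1]
\IF{some level is not stable}
  \STATE{\emph{Jump} at the least such level, as in Lemma~\ref{lem:jump}.}
\ENDIF
\STATE{If $g$ ends in $\SA$, play $\rho(h)$. In all cases, let $t$ be the next state of the real play.\label{line:move}}
\IF{$ht\in T$}
  \STATE{Append the pair $(t,t)$.}
\ELSIF{some level is recurrent}
  \STATE{Let $k$ be the largest recurrent level, and let $z$ be given by Lemma~\ref{lem:repair}.}
  \STATE{\emph{Repair} at level $k$: replace the pairs of index $k,\dots,\ell$ by $(g_{\ge k}t,\,h_{\ge k}z)$.}
\ELSE
  \STATE{\emph{Resign}: stop the simulation and play arbitrarily from now on.}
\ENDIF
\end{algorithmic}
\end{algorithm}

The tree $T$ allows every move of Eve, and Adam follows $\rho$. So $ht\notin T$ occurs only when $h$ ends in $\SN$ and $t\ne\rho(h)$. By Lemma~\ref{lem:jump}, all levels are stable at Line~\ref{line:move}, so Lemma~\ref{lem:repair} applies. A repair yields a configuration because $g_{\ge k}t\approx_kh_{\ge k}t\approx_kh_{\ge k}z$. In every round without resignation, the virtual path is strictly extended.

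\subsection{Correctness of Algorithm~\ref{alg:round}}

A jump or a repair at level $k$ is called a \emph{$k$-merge}. It leaves the pairs of index less than $k$ unchanged.

We define one test for each $k$. A real path $g$ is a \emph{$k$-trial} if it ends in $\SN$, Adam has not resigned, and level $k$ is transient at Line~\ref{line:move} of the corresponding round. Its target is $\rho(h)$. Two facts can be read off the algorithm:
\begin{itemize}
\item a repair at level $k$ occurs only at a failed $(k+1)$-trial;
\item a resignation occurs only at a failed $0$-trial.
\end{itemize}

\begin{lemma}\label{lem:count}
During a period in which the pairs of index less than $k$ are all present and do not change, there are at most $N_k$ $k$-trials. In particular, every play has at most $N$ $0$-trials.
\end{lemma}

\begin{proof}
The word $v_0\cdots v_{k-1}$ is fixed during the period. So, at successive $k$-trials, each word $h_{\ge k}$ is a proper prefix of the next. If two of these words were $\approx_k$-equivalent, level $k$ would be recurrent at the earlier trial.
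\end{proof}

\begin{proposition}\label{prop:injury}
For every $\sigma$ there is a negligible Borel set $Z$ such that each play of $\G(\sigma,\tau)$ outside $Z$ has, for every $k$, only finitely many $k$-merges.
\end{proposition}

\begin{proof}
Let $Z_k$ be the set given by Lemma~\ref{lem:test}(2) for the $(k+1)$-trials and $n=N_{k+1}+1$. Let $Z=\bigcup_kZ_k$. Consider a play with infinitely many merges at some level, and let $k$ be the least such level. We show that the play is in $Z_k$.

Go to a $k$-merge that comes after all merges at lower levels. From then on $\ell\ge k$, and the word $v_0\cdots v_{k-1}$ is fixed. As the virtual path only grows, the finite set $X_k(\eps)$ can only shrink. By Lemma~\ref{lem:jump}, it shrinks strictly at each jump at level $k$. So from some time $m$ on, all $k$-merges are repairs. There are infinitely many of them, and hence infinitely many $(k+1)$-trials.

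Suppose that $n$ consecutive $(k+1)$-trials succeed after time $m$. Between the first and the last of them there is no repair at level $k$, since that would be a failed $(k+1)$-trial. So the pairs of index at most $k$ do not change during this period. This contradicts Lemma~\ref{lem:count}. Hence the play is in $Z_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Fix $\sigma$, and let $w$ be a play of $\G(\sigma,\tau)$ outside $Z$ on which Adam never resigns. We claim that $w\in\Omega$. Fix $k$. After the last merge at a level $\le k$, every round that starts with $\ell\le k$ appends a pair. So the pair of index $k$ is eventually present and constant. Call its final value $(u_k,v_k)$. Then $w=u_0u_1\cdots$, the word $v_0v_1\cdots$ is a play of $T$, and $u_k\equiv_{r+k}v_k$ for all $k$. This proves the claim.

By Lemmas~\ref{lem:count} and~\ref{lem:test}(1), with probability at least $p^N$ no $0$-trial fails. In that case Adam never resigns. Removing $Z$ from this Borel event gives (a).

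For (b), consider the nodes of $\G(\sigma,\tau)$ along which no $0$-trial has failed. Choose one, $g$, along which the number of successful $0$-trials is maximal; this number is at most $N$. Neither $g$ nor any extension of $g$ in $\G(\sigma,\tau)$ is a $0$-trial. Otherwise we could take a shortest such trial and append its target, which would increase the number. So Adam resigns on no play in the cone of $g$, and all plays of that cone outside $Z$ are in $\Omega$. Finally, $g$ is $\equiv_r$-equivalent to the corresponding virtual path, which is a node of $T$.
\end{proof}

\subsection{One-player games}

With a single player, no determinacy assumption is needed. The objective need not even be measurable.

\begin{theorem}\label{thm:one}
Let $\G$ be a finite arena in which Eve or Adam has no choice, and let $\Phi$ be any asymptotically regular objective, for instance one definable in MSO+U. Then Eve wins almost-surely if and only if she wins the $\bm$ game.
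\end{theorem}

\begin{proof}
If Eve has no choice, then Adam makes all decisions in the fair game. That game is then determined, and Theorem~\ref{thm:transfer} applies.

Suppose that Adam has no choice, and let $\Phi$ have rank $r$. Call a path $g$ \emph{good} if, for some strategy of Eve, $g$ is a node of the residual tree and the plays of its cone outside $\Phi$ are negligible. Two $\equiv_r$-equivalent paths $g,g'$ end in the same state, and $gw\sim_rg'w$ for every infinite word $w$. So $g$ is good if and only if $g'$ is. It follows that the set $\Psi$ of plays with a good prefix is $\omega$-regular.

Let $w\in\Phi$ be a fair play. Since Adam has no choice, the prefixes of $w$ form the tree of a strategy that moves for Eve and Nature. Apply Theorem~\ref{thm:sim}(b) to this tree, with the players exchanged. Here $\Omega\subseteq\Phi$, so we obtain a good path that is $\equiv_r$-equivalent to a prefix of $w$. Hence $w\in\Psi$.

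Thus $\Phi\setminus\Psi$ contains no fair play, and is negligible in every residual tree. If Eve wins $\Phi$ in one of the two senses, she therefore wins $\Psi$ in the same sense. By Theorem~\ref{thm:transfer}, she then has a strategy that wins $\Psi$ in both senses. Let her follow it up to the first good prefix $g$, and then switch to a strategy witnessing that $g$ is good. The plays without a good prefix still form a null and nowhere dense set. The other losing plays form a countable union of negligible sets, one for each $g$. So she wins $\Phi$ in both senses.
\end{proof}

\subsection{Positional strategies}

\begin{corollary}\label{cor:pos}
Let $\G$ be a finite arena and let $\Phi$ be Borel and asymptotically regular. A finite-memory strategy of Eve wins almost-surely if and only if it wins the $\bm$ game. A finite-memory strategy $\tau$ of Adam satisfies $\bbP^{\sigma,\tau}(\Phi)<1$ for all $\sigma$ if and only if Mazur wins on $\G(\sigma,\tau)$ for all $\sigma$.
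\end{corollary}

\begin{proof}
Take the product of the arena with the memory, and fix the moves of the strategy. The new objective is a letter-to-letter preimage of $\Phi$, so Theorem~\ref{thm:transfer} applies. This gives the first claim. Negating conditions (1) and (2) of that theorem gives the second, because Banach-Mazur games with Borel objectives are determined.
\end{proof}

The positional determinacy of $\bm$ parity games is established in~\cite{OTV18}. By Corollary~\ref{cor:pos}, it implies the theorem of~\cite{CJH03,Zie04}: in a finite stochastic parity game, either Eve wins almost-surely with a positional strategy, or Adam wins with positive probability with a positional strategy. We have not used that theorem anywhere, so this is the derivation asked for in the conclusion of~\cite{OTV18}.

\section{Limits of the transfer theorem}

The arena must be finite, already for B\"uchi objectives on Markov chains~\cite{VV12}. We now examine the two hypotheses on the objective.

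\subsection{Non-regular properties of finite words}

Fix a language $K\subseteq\Sigma^*$, and let the states of an arena carry letters. Denote by MSO+$K$ the extension of MSO with a predicate stating that the letters at the positions of a finite set spell a word of $K$. If $K$ is regular, this logic defines only $\omega$-regular objectives, so the transfer theorem holds for it. There is no other case.

\begin{proposition}\label{prop:nonreg}
Let $K$ be non-regular. There are a finite arena in which Adam has no choice, and an objective definable in MSO+$K$, such that Eve wins almost-surely but does not win the $\bm$ game. The objective is a countable intersection of $\omega$-regular sets.
\end{proposition}

\begin{proof}
The game proceeds in rounds. In each round Eve writes $u\#u'\#z\#$ letter by letter, with $u,u',z\in\Sigma^*$. Nature then draws letters uniformly from $\Sigma\cup\{\#\}$ until it draws $\#$, which produces a word $y\in\Sigma^*$. Finally Eve outputs a bit. Say that a word $x$ \emph{separates} if exactly one of $ux$ and $u'x$ is in $K$. The objective $\Phi$ requires that:
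\begin{itemize}
\item in each completed round, $z$ separates, and the bit is $1$ exactly when $y$ separates;
\item infinitely many rounds are completed, and only finitely many bits are $1$.
\end{itemize}
This is definable in MSO+$K$, since $uz$, $u'z$, $uy$ and $u'y$ are subwords of the round. The first condition is closed, hence a countable intersection of clopen sets. The second is $\omega$-regular.

The language $K$ has infinitely many left quotients. So for each $n$ there are words $u,u'$ with distinct quotients that agree on all words of length less than $n$. In round $n$, Eve plays such a pair together with a separating $z$, and she outputs the correct bit. That bit is $1$ with probability at most $(|\Sigma|/(|\Sigma|+1))^n$. By the Borel-Cantelli lemma, she wins almost-surely.

Suppose now that $\Phi$ is co-meager in the residual tree of some strategy. Then every node lies on a play in $\Phi$. So every node can be extended to a later round in which Eve has just written $u\#u'\#z\#$ with $z$ separating. If Nature then draws $y=z$, her bit must be $1$. Hence the plays with infinitely many bits $1$ form a dense $G_\delta$ set disjoint from $\Phi$. This contradicts Baire's theorem.
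\end{proof}

In particular, the result of~\cite{BHM15} on countable intersections does not extend from Markov chains to Markov decision processes.

\subsection{Non-Borel objectives}

\begin{theorem}\label{thm:indep}
\leavevmode
\begin{enumerate}
\item Assume projective determinacy. On every finite arena, and for every objective definable in MSO+U, Eve wins almost-surely if and only if she wins the $\bm$ game.
\item Assume $\VL$. There are a finite arena and an analytic objective definable in MSO+U such that Eve wins the $\bm$ game but does not win almost-surely.
\end{enumerate}
Hence, if ZFC with projective determinacy is consistent, the transfer theorem for MSO+U is independent of ZFC.
\end{theorem}

Part (1) follows from Proposition~\ref{prop:closure} and Theorem~\ref{thm:transfer}, since the fair game is projective. For part (2), we let the players describe sets of integers in a way that MSO+U can read. The axiom $\VL$ was used earlier, in~\cite{BGMS14}, to study the decidability of this logic.

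\paragraph{Codes}
A \emph{block} is a word in $13^+(23^+)^*$. Its \emph{groups} are its maximal runs of $3$'s, and its \emph{degree} is the number of its groups. A \emph{code} is an infinite sequence of blocks in which the lengths of the groups tend to infinity. It \emph{denotes} the set of integers that are the degree of infinitely many of its blocks. A \emph{numeral} is a code whose degrees are eventually constant, and this constant is its \emph{value}. Boja\'nczyk, Parys and Toru\'nczyk proved that the set of codes and the set of numerals are definable in MSO+U~\cite[Lemma~3.1 and its proof]{BPT16}.

Fix a computable sequence $n_1,n_2,\dots$ with $1\le n_i\le i$, in which every positive integer occurs infinitely often. Let $x$ be a set of positive integers. In the \emph{canonical code} of $x$, the $i$-th block has groups of length $i$; its degree is $n_i$ if $n_i\in x$, and $i$ otherwise. This code denotes $x$, and its $i$-th block depends only on $x\cap[1,i]$.

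\paragraph{The arena}
In each round Nature tosses a fair coin, then Eve picks a letter in $\{1,2,3\}$, and then Adam picks one. Each state records the last move. For a play $w$, let $x(w)$ and $y(w)$ be the sets denoted by the letters of Eve and of Adam respectively. A word that is not a code is taken to denote $\emptyset$. Both maps are Borel.

The next lemma is a routine elaboration of the counter encoding in~\cite{BPT16}.

\begin{lemma}\label{lem:arith}
For every formula $\theta(X,Y)$ of second-order arithmetic, the set of plays $w$ that satisfy $\theta(x(w),y(w))$ is definable in MSO+U.
\end{lemma}

\begin{proof}
With three set variables, a formula can quantify over infinite sets of positions labelled by $1,2,3$. By relativisation, it can state that the induced word is a code or a numeral. We represent positive integers by numerals and sets by codes. Every set has a code, and the letters of the two players supply the parameters.

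The value of a numeral $\nu$ belongs to the set denoted by a code $\kappa$ if and only if some numeral has infinitely many blocks in common with $\nu$ and infinitely many in common with $\kappa$. Here blocks are compared as labelled sets of positions. The ``if'' direction is clear. For the converse, pick blocks of the right degree alternately from $\nu$ and $\kappa$, each starting after the previous one ends. This defines membership. Taking $\kappa$ to be a numeral, it also defines equality.

We have $n=i+j$ if and only if, in some numeral of value $n$, one can change one label $2$ of each block into $1$ so that the left parts form a numeral of value $i$ and the right parts form a numeral of value $j$.

We have $n=ij$ if and only if some numeral of value $n$ has a set $D$ of positions labelled $2$ with two properties. Relabelling $D$ by $1$ gives a numeral of value $j$. Deleting the positions labelled $2$ outside $D$ gives a numeral of value $i$.

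All these conditions are expressible in MSO+U, so $\theta$ can be translated by induction.
\end{proof}

We need one classical result, due to Guaspari, Kechris and Sacks; see~\cite{Kec75}. The set
\[
\mathcal{C}_1=\{y\mid y\in \mathbf{L}_{\omega_1^y}\}
\]
is $\Pi^1_1$, has no nonempty perfect subset, and is closed under Turing equivalence. Moreover, every constructible real is computable from one of its members. The other facts from descriptive set theory used below are in~\cite{Kec95}.

\begin{proof}[Proof of Theorem~\ref{thm:indep}(2)]
Fix a computable way of reading each set $e$ of positive integers as a strategy $\sigma_e$ of Eve, such that every strategy arises. For a set $y$, put $e(y)=\{n\mid 2n\in y\}$. Let $\mu_y$ be the law of $x(w)$ when Eve plays $\sigma_{e(y)}$ and Adam spells the canonical code of $y$.

Split the positive integers into consecutive intervals $I_1,I_2,\dots$ with $|I_n|=n$. Let $t_n(y)$ be the lexicographically first $t\subseteq I_n$ such that $\mu_y\{x\mid x\cap I_n=t\}\le2^{-n}$. One exists because $I_n$ has $2^n$ subsets. Put
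\[
M_y=\{x\mid x\cap I_n\ne t_n(y)\text{ for all but finitely many }n\}.
\]
This set is meager, and $\mu_y(M_y)=1$ by the Borel-Cantelli lemma.

The condition $x(w)\cap I_n=t$ is arithmetical in $y$ and the coin tosses, uniformly in $n$ and $t$. Its probability is therefore a Borel function of $y$. This probability is also definable in second-order arithmetic, as an infimum over open covers. So the relation $x\in M_y$ is Borel and definable in second-order arithmetic. Define
\[
\Phi=\{w\mid y(w)\notin\mathcal{C}_1\ \text{ or }\ x(w)\notin M_{y(w)}\}.
\]
This set is analytic, and it is definable in MSO+U by Lemma~\ref{lem:arith}.

\emph{Eve does not win almost-surely.} Let $\sigma_e$ be any strategy. As $\VL$, the set $e$ is computable from some $c\in\mathcal{C}_1$. The set $y=\{2n\mid n\in e\}\cup\{2n-1\mid n\in c\}$ is Turing equivalent to $c$. So $y\in\mathcal{C}_1$, and $e(y)=e$. If Adam spells the canonical code of $y$, then $x(w)\in M_y$ almost surely, and $\Phi$ has probability $0$.

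\emph{Eve wins the $\bm$ game.} Let her spell the canonical code of the set of rounds in which the coin shows heads. She can do so because her $i$-th block does not begin before round $i$. Fix any $\tau$. The map $w\mapsto x(w)$ is a homeomorphism from the plays of the residual tree onto the Cantor space, and $y(w)=f(x(w))$ for a Borel function $f$. We must show that the set
\[
B=\{x\mid f(x)\in\mathcal{C}_1\text{ and }x\in M_{f(x)}\}
\]
is meager.

Let $Y$ be the set of those $y$ for which $f^{-1}(y)$ is not meager. The fibres of $f$ are disjoint Borel sets, so $Y$ is countable. We have
\[
B\subseteq f^{-1}(\mathcal{C}_1\setminus Y)\ \cup\ \bigcup_{y\in Y}M_y ,
\]
and the second term is meager. The first term is co-analytic, so it has the Baire property. If it were not meager, it would contain a non-meager Borel set $B'$. Then $f(B')$ would be an analytic subset of $\mathcal{C}_1\setminus Y$. Having no nonempty perfect subset, it would be countable. So $B'$ would be covered by countably many meager fibres, a contradiction. Hence $B$ is meager.
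\end{proof}

\section{Conclusions}

On finite arenas, the agreement between probability and Banach-Mazur games does not depend on positional strategies, nor on an automaton for the objective. It suffices that the objective be asymptotically regular and that one ordinary game, the fair game, be determined. Proposition~\ref{prop:nonreg} and Theorem~\ref{thm:indep} show that neither hypothesis can be dropped in ZFC.

Two questions remain. Asymptotic regularity is a sufficient condition, and we do not have an exact description of the Borel objectives for which the transfer holds. We also do not know the set-theoretic strength of the transfer theorem for MSO+U, and in particular whether it implies any determinacy beyond the Borel sets.

\end{document}
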